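# Concave Budgets and the Equivalence of Robust and Regularized Support Vector Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which symmetric uncertainty sets turn the robust support vector machine (SVM) into the norm-regularized one. Xu, Caramanis and Mannor proved the equivalence for sublinear aggregated sets and non-separable data. We show that it holds whenever the total displacement available to a group of samples is a concave function of the size of the group. The two problems then have the same optimal value and, unless the data are robustly separable, the same classifiers. The regularization coefficient solves a scalar fixed-point equation. The result covers Wasserstein balls of every order. We also prove a converse: up to an explicit exception for odd sample sizes, every other symmetric set can produce a classifier that no regularization coefficient produces. Finally, we give a necessary and sufficient condition on the budget for the robust SVM to be consistent with every universal kernel.

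## 1. Introduction

The support vector machine (Boser et al., 1992; Cortes and Vapnik, 1995) chooses a hyperplane by trading the empirical hinge loss against a norm of the weight vector. The norm is usually explained as a means of controlling capacity. Xu et al. (2009) found another explanation. Suppose an adversary may move the training points, subject to a bound on the sum of the displacements. If the data are non-separable, the worst-case hinge loss equals the nominal hinge loss plus a norm penalty. Their theorem covers all *sublinear aggregated* uncertainty sets, and they used this point of view to prove that SVMs are consistent.

Such an adversary is special, since it gains nothing by attacking more than one point. The identity between the objectives fails for boxes, quadratic budgets and Wasserstein balls of order greater than one. A classifier, however, does not change when its parameters are multiplied by a positive number. In this paper we ask when the robust and regularized problems have the same *classifiers*. Our contributions are the following:

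- We prove the equivalence for every concave budget and identify the regularization coefficient (Theorem 3). Non-separability is replaced by a sharp condition on the margin.
- We prove that concavity is necessary (Theorem 5). With at least three features and three samples, this classifies all symmetric uncertainty sets for which robustness amounts to regularization by a given norm. No product structure or permutation invariance is assumed.
- We show that Wasserstein-robust hinge loss minimization of any finite order yields the standard SVM, in the sample space or in a feature space (Corollaries 7 and 8).
- We show that the robust SVM with average budget $\varepsilon_m$ is universally consistent for every universal kernel if and only if $\varepsilon_m\to0$ and $\liminf\sqrt m\,\varepsilon_m>0$ (Theorem 9). The shape of the budget plays no role.

#### Equivalence of Objectives and Equivalence of Classifiers

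Most extensions of Xu et al. (2009) compare objective functions. Shafieezadeh-Abadeh et al. (2019) obtain an exact penalty for convex Lipschitz losses over Wasserstein balls of order one; see also Blanchet et al. (2019) and Chu et al. (2024). For order $p>1$, Wu et al. (2022) obtain an exact formula for the $p$th *power* of the hinge loss. They also prove that an additive penalty with a data-independent coefficient, valid under arbitrary constraints on the weights, exists only for linear and absolute-value losses. This excludes the hinge loss itself. Our result is compatible with theirs because our coefficient depends on the data and we rescale the solution. For regression, Bertsimas and Copenhaver (2018) characterize when robust and regularized objectives agree.

Less is known about equivalence of solutions. For classification, the closest work is Katsumata and Takeda (2015), who convert box-type robust problems into regularized ones, with sample-dependent penalties when the radii differ. We therefore do not claim the box case as new. The closest work on Wasserstein balls is Zhang et al. (2026), who show that robust quantile regression of any order is regularized quantile regression with a shifted intercept. Rescaling plays for us the part that the shift plays for them. The same device links the $\nu$-SVM to the standard SVM (Schölkopf et al., 2000), and our dual problem is a form of the reduced convex hull picture of Bennett and Bredensteiner (2000). To our knowledge, the theorem for general concave budgets and its converse are new.

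**Structure of the Paper:** Section 2 proves the equivalence and Section 3 its converse. Sections 4 and 5 treat distributional uncertainty and kernels. Section 6 is devoted to consistency, and Section 7 concludes.

**Notation:** Samples, weights and disturbances are set in boldface. We write $[t]_+=\max(t,0)$ and $[1:m]=\{1,\dots,m\}$. The dual of a norm $\|\cdot\|$ is $\|\cdot\|^*$. The indicator vector of $S\subseteq[1:m]$ is $1_S$, and $|\alpha|=\sum_i\alpha_i$ for $\alpha\in[0,1]^m$.

## 2. Robust Classification with Concave Budgets

Fix samples $(\mathbf x_i,y_i)\in\mathbb R^n\times\{-1,+1\}$, $i\in[1:m]$. A parameter $\theta=(\mathbf w,b)$ defines the classifier $\operatorname{sgn}(\langle\mathbf w,\cdot\rangle+b)$ and the margins $u_i(\theta)=y_i(\langle\mathbf w,\mathbf x_i\rangle+b)$. Let $\sigma$ be a seminorm. For $c\ge0$, the regularized objective and its optimal value are

$$J_c(\theta)=c\,\sigma(\mathbf w)+\sum_{i=1}^m[1-u_i(\theta)]_+,\qquad v(c)=\inf_\theta J_c(\theta).$$

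For a nonempty bounded set $\mathcal N\subseteq(\mathbb R^n)^m$, the robust objective is

$$R_{\mathcal N}(\theta)=\sup_{(\boldsymbol\delta_1,\dots,\boldsymbol\delta_m)\in\mathcal N}\ \sum_{i=1}^m\big[1-y_i(\langle\mathbf w,\mathbf x_i-\boldsymbol\delta_i\rangle+b)\big]_+ .$$

**Definition 1.** The set $\mathcal N$ is *symmetric* if, for all $S\subseteq[1:m]$ and all $\mathbf w$, the quantity

$$h_S(\mathbf w)=\sup_{(\boldsymbol\delta_1,\dots,\boldsymbol\delta_m)\in\mathcal N}\ \sum_{i\in S}y_i\langle\mathbf w,\boldsymbol\delta_i\rangle$$

is the same for every choice of the signs $y_i$.

This holds, for instance, if $\mathcal N$ is invariant under changing the sign of any one $\boldsymbol\delta_i$. A sum of positive parts is the largest of the partial sums, so

$$R_{\mathcal N}(\theta)=\max_{S\subseteq[1:m]}\Big\{\sum_{i\in S}(1-u_i(\theta))+h_S(\mathbf w)\Big\}.\tag{1}$$

**Definition 2.** A *concave budget* is a continuous, concave, non-decreasing function $\phi:[0,m]\to[0,\infty)$ with $\phi(m)>0$. Its robust objective is

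$$R_\phi(\theta)=\max_{\alpha\in[0,1]^m}L(\theta,\alpha),\qquad L(\theta,\alpha)=\sum_{i=1}^m\alpha_i(1-u_i(\theta))+\phi(|\alpha|)\,\sigma(\mathbf w).\tag{2}$$

Suppose $\phi$ is affine between consecutive integers. Then $L(\theta,\cdot)$ is affine on each polytope $\{\alpha\in[0,1]^m:k\le|\alpha|\le k+1\}$, whose vertices are indicator vectors. The maximum in (2) is thus attained at some $1_S$. Comparing with (1), we get $R_{\mathcal N}=R_\phi$ whenever $h_S=\phi(|S|)\sigma$ for all $S$.

In the examples below we give $\phi(k)$ for integers $k\ge1$, put $\phi(0)=0$, and interpolate linearly. In the last three, $\sigma=\|\cdot\|$ is a norm.

1. The sublinear aggregated sets of Xu et al. (2009) have $\phi(k)=1$, where $\sigma$ is the support function of their atomic set.
2. The constraint $(\sum_i(\|\boldsymbol\delta_i\|^*)^p)^{1/p}\le r$ gives $\phi(k)=rk^{1-1/p}$. The case $p=\infty$ is the box.
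3. The constraints $\|\boldsymbol\delta_i\|^*\le r$ and $\sum_i\|\boldsymbol\delta_i\|^*\le r\Gamma$, in the style of Bertsimas and Sim (2004), give $\phi(k)=r\min(k,\Gamma)$.
4. The constraint $\sum_i g(\|\boldsymbol\delta_i\|^*)\le B$, with $g$ convex, strictly increasing and $g(0)=0$, gives $\phi(k)=k\,g^{-1}(B/k)$.

We will compare the margin of the data with the initial slope of the budget:

$$\gamma=\sup_{\theta:\,\sigma(\mathbf w)\le1}\ \min_i u_i(\theta)\in[0,\infty],\qquad \kappa=\lim_{t\downarrow0}\frac{\phi(t)}t=\sup_{0<t\le m}\frac{\phi(t)}t\in(0,\infty].$$

We call the data *robustly separable* if $\gamma\ge\kappa$. Non-separable data have $\gamma=0<\kappa$.

**Theorem 3.** *Let $\phi$ be a concave budget and let the training set be arbitrary. Put $V=\inf R_\phi$ and $c=\phi(V)$.*

1. *We have $V=v(c)$, and $V$ is the largest $t\in[0,m]$ with $t\le v(\phi(t))$.*
2. *If $V>0$, every minimizer of $R_\phi$ is a positive multiple of a minimizer of $J_c$.*
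3. *If $\gamma<\kappa$, then $V>0$ and every minimizer of $J_c$ is a positive multiple of a minimizer of $R_\phi$. Hence the two problems have the same optimal classifiers.*
4. *If $\gamma>\kappa$, then $V=0$, and $\theta$ minimizes $R_\phi$ if and only if $\min_iu_i(\theta)\ge1+\kappa\sigma(\mathbf w)$.*

**Proof.** We use the minimax theorem of Fan (1953) in the following form. Suppose $\alpha$ ranges over a compact convex set, $\theta$ ranges over a vector space, and a real function $L$ is convex in $\theta$ and continuous and concave in $\alpha$. Then $\inf_\theta\max_\alpha L=\max_\alpha\inf_\theta L$.

Step 1: We prove the first claim. Call $\alpha\in[0,1]^m$ *feasible for $\phi$* if

$$\sum_i\alpha_iu_i(\theta)\le\phi(|\alpha|)\,\sigma(\mathbf w)\quad\text{for all }\theta.\tag{3}$$

By positive homogeneity, $\inf_\theta L(\theta,\alpha)$ is $|\alpha|$ if $\alpha$ is feasible and $-\infty$ otherwise. Therefore

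$$V=\max\{|\alpha|:\alpha\text{ is feasible for }\phi\}.\tag{4}$$

Replacing $\phi$ in (2) by a constant $c'\ge0$ gives $J_{c'}$, so (4) also expresses $v(c')$.

Let $\alpha^*$ attain (4). It is feasible for the constant $c$, so $V\le v(c)$. Now suppose $t\le v(\phi(t))$, and let $\beta$ attain (4) for the constant $\phi(t)$. Since $|\beta|\ge t$ and $\phi$ is non-decreasing, $\beta$ is feasible for $\phi$. Hence $V\ge v(\phi(t))\ge t$. Taking $t=V$ gives $V=v(c)$.

Step 2: We prove the second claim. Extend $\phi$ by the value $\phi(m)$ to the right of $m$. Then $V>0$ is interior to its domain, so $\phi$ has supergradients at $V$, and all of them are non-negative.

Let $\theta$ minimize $R_\phi$. Then $V=R_\phi(\theta)\ge L(\theta,\alpha^*)\ge V$. Thus $\alpha^*$ maximizes $L(\theta,\cdot)$, and $\sum_i\alpha_i^*u_i(\theta)=c\sigma(\mathbf w)$. By the first-order condition for concave maximization, there is a supergradient $s$ of $\phi$ at $V$ such that $\alpha^*$ maximizes

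$$\sum_i\alpha_i\big(1+s\sigma(\mathbf w)-u_i(\theta)\big)$$

over $[0,1]^m$. With $\tau=1+s\sigma(\mathbf w)\ge1$ we obtain

$$\tau J_c(\theta/\tau)=c\sigma(\mathbf w)+\sum_i[\tau-u_i(\theta)]_+=c\sigma(\mathbf w)+\sum_i\alpha^*_i(\tau-u_i(\theta))=\tau V.$$

So $\theta/\tau$ minimizes $J_c$.

Step 3: Suppose $\gamma<\kappa$, and choose $t\in(0,1]$ with $\phi(t)\ge\gamma t$. Since $\gamma$ is finite, every $\theta$ has an index $i$ with $u_i(\theta)\le\gamma\sigma(\mathbf w)$. Taking $\alpha=t1_{\{i\}}$ gives $R_\phi(\theta)\ge t$. Hence $V\ge t>0$.

Let $\theta$ minimize $J_c$, and let $s$ be a supergradient of $\phi$ at $V$, so that

$$\phi(t')\le c+s(t'-V)\quad\text{for all }t'\in[0,m].\tag{5}$$

Setting $t'=0$ shows $sV\le c$. We claim that $s\sigma(\mathbf w)<1$. Otherwise

$$V\le sV\sigma(\mathbf w)\le c\sigma(\mathbf w)\le J_c(\theta)=V.$$

It follows that $s\sigma(\mathbf w)=1$, that $c=sV$, and that the hinge loss of $\theta$ vanishes. The first and third facts give $\gamma\ge s$. The second, with (5), gives $\kappa\le s$. This contradicts $\gamma<\kappa$.

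Put $\tau=1/(1-s\sigma(\mathbf w))$, so that $1+s\sigma(\tau\mathbf w)=\tau$. By (5),

$$R_\phi(\tau\theta)\le\tau\sum_i[1-u_i(\theta)]_++\tau(c-sV)\sigma(\mathbf w)=\tau V(1-s\sigma(\mathbf w))=V.$$

Step 4: Suppose $\gamma>\kappa$. Then $\kappa$ is finite and $\phi(t)\le\kappa t$ on $[0,m]$. Note that $R_\phi\ge0$. If $\min_iu_i(\theta)\ge1+\kappa\sigma(\mathbf w)$, then $L(\theta,\cdot)\le0$, so $R_\phi(\theta)=0$. Conversely, $R_\phi(\theta)=0$ implies this inequality, as we see by taking $\alpha=t1_{\{i\}}$ and letting $t\downarrow0$. Finally, some $\theta$ has $\min_iu_i(\theta)>\kappa\sigma(\mathbf w)$, and a large multiple of it satisfies the inequality. ∎

The fourth claim explains the margin condition. When $\gamma>\kappa$, every separating hyperplane with margin greater than $\kappa$ is optimal, so robustness no longer chooses among them.

To recover the equivalence of Xu et al. (2009), take $\phi(t)=\min(t,1)$. For non-separable data, every $\theta$ has some $u_i(\theta)\le0$, and we may take $\alpha_i=1$ in (2). This gives their identity $R_\phi=J_1$.

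Theorem 3 also settles the separable case for their sets. If $\gamma\le1$, taking $t=1$ at the start of Step 3 gives $V\ge1$ and $c=1$. As $R_\phi\le J_1$, the first two claims show that the values and the classifiers agree. If $1<\gamma<\infty$, then $J_1(\theta)\ge\sigma(\mathbf w)+[1-\gamma\sigma(\mathbf w)]_+\ge1/\gamma$, while $V=0$, and the equivalence fails.

By scaling any one budget we obtain the whole regularization path.

**Corollary 4.** *Let the data be non-separable, let $\phi$ be a concave budget, and let $c>0$. For $\lambda=c/\phi(v(c))$, the objectives $R_{\lambda\phi}$ and $J_c$ have the same optimal value and the same optimal classifiers.*

**Proof.** The function $v$ is concave and non-decreasing, and $1\le v\le m$ by non-separability. Hence $t\mapsto v(\lambda\phi(t))-t$ is concave, positive at $0$, and zero at $t=v(c)$. It is therefore negative beyond $v(c)$. By Theorem 3, the robust value is $v(c)$ and the coefficient is $\lambda\phi(v(c))=c$. ∎

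For example, a box of radius $r$ acts as the coefficient $rV$, where $V\le m$ is the optimal robust loss. The conservatism of the box, emphasized by Xu et al. (2009), can thus be removed entirely by changing its radius.

## 3. Necessity of Concavity

We now prove the converse. Its hypothesis is weak: the coefficient may depend on the data and on the minimizer, and the optimal values need not agree.

**Theorem 5.** *Let $n\ge3$ and $m\ge3$, let $\sigma$ be a norm on $\mathbb R^n$, and let $\mathcal N\ne\{0\}$ be a symmetric uncertainty set. The following are equivalent.*

*(A) For every training set of size $m$ with $\inf R_{\mathcal N}>0$, every minimizer of $R_{\mathcal N}$ is a positive multiple of a minimizer of $J_c$ for some $c>0$.*

*(B) There is a concave budget $\phi$ with $h_S=\phi(|S|)\sigma$ for every $S\subseteq[1:m]$, except that for odd $m$ and $S=[1:m]$ we require only $h_S\le\phi(m)\sigma$.*

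**Proof.** Each $h_S$ is finite, convex and positively homogeneous. For disjoint $S,T$ we have $h_{S\cup T}\le h_S+h_T$. Also $h_S\le h_{S\cup\{j\}}$, since for any disturbance one of the two signs $y_j$ makes the added term non-negative.

Assume (B). We may take $\phi$ affine between integers. For even $m$ we have $R_{\mathcal N}=R_\phi$, and Theorem 3 applies, with $c=\phi(V)\ge V\phi(m)/m>0$.

For odd $m$, put $\phi^-(t)=\phi(\min(t,m-1))$. Then $R_{\phi^-}\le R_{\mathcal N}\le R_\phi$. Taking $\theta=(\mathbf 0,\pm1)$ in (3) shows that a feasible $\alpha$ has $\sum_i\alpha_iy_i=0$. One class has at most $(m-1)/2$ members, so $|\alpha|\le m-1$. By (4), the three objectives have the same infimum. Every minimizer of $R_{\mathcal N}$ therefore minimizes $R_{\phi^-}$, and (A) follows from Theorem 3.

Now assume (A). The idea is to construct data for which a prescribed hyperplane is robustly optimal, leaving the components of the samples parallel to the hyperplane almost free. The optimality conditions of the SVM must hold for all these data sets, and this restricts $\mathcal N$.

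Call $\mathbf w\ne\mathbf 0$ *regular* if $\sigma$ and all $h_S$ are differentiable there. By convexity, almost every $\mathbf w$ is regular. Given $\mathbf w$ and $\pi\in\mathbb R^m$, the *surplus* of $S$ is $h_S(\mathbf w)-\sum_{i\in S}\pi_i$. Call $\alpha$ *balanced* if $\sum_i\alpha_iy_i=0$ for some $y\in\{-1,+1\}^m$.

**Lemma 6.** *Assume (A). Let $\mathbf w$ be regular, and let $\pi$ be such that the largest surplus $\mu$ is positive. Let $(\nu_S)$ be a probability distribution on the sets of surplus $\mu$, and suppose $\alpha=\sum_S\nu_S1_S$ is balanced. Then:*

*(i) $\mathbf g=\sum_S\nu_S\nabla h_S(\mathbf w)$ is a multiple of $\nabla\sigma(\mathbf w)$.*

*(ii) If $\pi_i<\pi_j$ and $\alpha_j>0$, then $\alpha_i=\max_l\alpha_l$.*

**Proof.** Since $\mu>0$, we have $\alpha\ne0$. Put

$$\rho=\mu/|\alpha|,\qquad \mathbf q=\nabla\sigma(\mathbf w)/\sigma(\mathbf w),\qquad \mathbf g_\perp=\mathbf g-\langle\mathbf w,\mathbf g\rangle\mathbf q.$$

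Euler's identity gives $\langle\mathbf w,\mathbf q\rangle=1$ and $\langle\mathbf w,\mathbf g\rangle=\mu+\pi^\top\alpha$. In particular, $\mathbf g_\perp\in\mathbf w^\perp$. Take labels that balance $\alpha$, and any $\mathbf z_1,\dots,\mathbf z_m\in\mathbf w^\perp$ with

$$\sum_i\alpha_i\mathbf z_i=\mathbf g_\perp.\tag{6}$$

Define the samples by $y_i\mathbf x_i=(\pi_i+\rho)\mathbf q+\mathbf z_i$.

At $\theta=(\mathbf w/\rho,0)$ we have $u_i(\theta)=1+\pi_i/\rho$. The term indexed by $S$ in (1) is therefore the surplus of $S$ divided by $\rho$. Hence $R_{\mathcal N}(\theta)=|\alpha|>0$, and all sets in the support of $\nu$ attain the maximum in (1). Consequently

$$\Big(\mathbf g-\sum_i\alpha_iy_i\mathbf x_i,\ -\sum_i\alpha_iy_i\Big)$$

is a subgradient of $R_{\mathcal N}$ at $\theta$. It vanishes, because $\sum_i\alpha_iy_i\mathbf x_i=(\pi^\top\alpha+\mu)\mathbf q+\mathbf g_\perp=\mathbf g$. So $\theta$ minimizes $R_{\mathcal N}$.

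By (A), $\tau\theta$ minimizes $J_c$ for some $\tau,c>0$. Thus there is $\beta\in[0,1]^m$ with $\sum_i\beta_iy_i\mathbf x_i=c\nabla\sigma(\mathbf w)$, where $\beta_i=1$ if $\tau u_i(\theta)<1$ and $\beta_i=0$ if $\tau u_i(\theta)>1$. The margins are ordered like the $\pi_i$, so $\beta$ lies in

$$\mathcal B=\{\beta\in[0,1]^m:\ \pi_i<\pi_j\text{ implies }\beta_i=1\text{ or }\beta_j=0\}.$$

Since $\mathbb R^n=\mathbb R\mathbf q\oplus\mathbf w^\perp$, we have shown that whenever (6) holds,

$$\sum_i\beta_i\mathbf z_i=\mathbf 0\quad\text{for some }\beta\in\mathcal B\setminus\{0\}.\tag{7}$$

The choice $\mathbf z_i=\mathbf g_\perp/|\alpha|$ gives $\mathbf g_\perp=\mathbf 0$, which is (i).

Suppose (ii) fails. Then no positive multiple of $\alpha$ lies in $\mathcal B$, and $\bar\pi=\pi^\top\alpha/|\alpha|$ exceeds $\min_l\pi_l$. For $0<t\le m$, the set $\mathcal B_t=\{\beta\in\mathcal B:|\beta|=t\}$ consists of the minimizers of $\pi^\top\beta$ over $\{\beta\in[0,1]^m:|\beta|=t\}$. It is therefore compact and convex, and $\pi^\top\beta/t$ takes a single value $a(t)$ on it.

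The function $a$ equals $\min_l\pi_l$ until $t$ reaches the number of indices attaining that minimum, and is strictly increasing afterwards. So at most one $t^*$ has $a(t^*)=\bar\pi$. If it exists, separate $\mathcal B_{t^*}$ from the line $\mathbb R\alpha$ to get $\zeta\in\mathbb R^m$ with $\zeta^\top\alpha=0$ and $\zeta^\top\beta>0$ on $\mathcal B_{t^*}$. Otherwise put $\zeta=0$.

As $n\ge3$, there are linearly independent $\mathbf e,\mathbf e'\in\mathbf w^\perp$. The vectors $\mathbf z_i=(\pi_i-\bar\pi)\mathbf e+\zeta_i\mathbf e'$ satisfy (6). The vector $\beta$ in (7) then has both $a(|\beta|)=\bar\pi$ and $\zeta^\top\beta=0$, which is impossible. ∎

We return to the theorem. In the first two steps $\mathbf w$ is a fixed regular point, which we omit from the notation.

Step 1: We treat sets with at least two elements. Let $T\ne\emptyset$ and let $i,j\notin T$ be distinct. Put

$$a=h_{T\cup\{i\}}-h_T,\qquad a'=h_{T\cup\{j\}}-h_T,\qquad d=h_{T\cup\{i,j\}}-h_T.$$

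Set $\pi_l=-M$ on $T$ and $\pi_l=M$ outside $T\cup\{i,j\}$. For fixed $\pi_i,\pi_j$ and large $M$, the largest surplus is positive, and only sets between $T$ and $T\cup\{i,j\}$ can attain it. The vector $\alpha=1_T+\frac12 1_{\{i,j\}}$ is balanced: use $y_i=-y_j$ if $|T|$ is even, and $y_i=y_j$ if it is odd.

If $d>a+a'$, choose $\pi_i\ge a$ and $\pi_j\ge a'$ with $\pi_i+\pi_j=d$ and $\pi_i\ne\pi_j$. Then $T$ and $T\cup\{i,j\}$ have the largest surplus, and $\alpha$ is the average of their indicators. This contradicts (ii), so $d\le a+a'$.

Now choose $\pi_i=a$ and $\pi_j=a'$. Then $T\cup\{i\}$ and $T\cup\{j\}$ have the largest surplus, and $\alpha$ is again the average of their indicators. By (ii), $a=a'$. By (i),

$$\nabla h_{T\cup\{i\}}+\nabla h_{T\cup\{j\}}\ \text{ is a multiple of }\nabla\sigma.\tag{8}$$

Any two sets of equal size are connected by exchanges of single elements. Hence $h_S$ has a common value $H_k$ on the sets of size $k$, for each $k\ge2$.

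Step 2: We treat singletons. Suppose the numbers $a_l=h_{\{l\}}$ are not all equal. After relabeling, $a_1\le a_2\le a_3$ and $a_1<a_3$. Subadditivity gives $H_2\le a_1+a_2$, and Step 1 with $T=\{3\}$ gives $H_3\le2H_2-a_3$. Choose $\mu$ with

$$0\le a_1+a_2-H_2<\mu<a_2+a_3-H_2.$$

Put $\pi_1=H_2-a_2$, $\pi_2=a_2-\mu$ and $\pi_3=a_3-\mu$, and make all other $\pi_l$ large. The sets $\{2\}$, $\{3\}$ and $\{1,2\}$ have surplus $\mu$. The surpluses of $\{1\}$, $\{1,3\}$, $\{2,3\}$ and $\{1,2,3\}$ are at most, respectively,

$$a_1+a_2-H_2,\qquad \mu+a_2-a_3,\qquad 2\mu+H_2-a_2-a_3,\qquad 2\mu+H_2-2a_3.$$

None of these exceeds $\mu$. Giving weight $\frac13$ to $\{1,2\}$ and $\frac23$ to $\{3\}$ produces the balanced vector $\alpha=(\frac13,\frac13,\frac23,0,\dots,0)$. Since $\pi_1<\pi_3$, this contradicts (ii).

Regular points are dense, so $h_S=H_{|S|}$ holds as an identity of functions for all $S$, with $H_0=0$. Moreover,

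$$H_{k+2}+H_k\le2H_{k+1}\qquad(0\le k\le m-2),\tag{9}$$

by Step 1 for $k\ge1$ and by subadditivity for $k=0$.

Step 3: We show that $H_k/\sigma$ is constant for $1\le k\le2\lfloor m/2\rfloor$. We first claim that $\nabla H_k$ is a multiple of $\nabla\sigma$ at every regular $\mathbf w$.

- For $2\le k\le m-1$ this is (8).
- For even $k=m$, apply (i) with all $\pi_l=-M$ and $\alpha=1_{[1:m]}$.
- For $k=1$, put $\mu=2H_1(\mathbf w)-H_2(\mathbf w)\ge0$. If $\mu>0$, apply (i) with $\pi_1=\pi_2=H_1(\mathbf w)-\mu$, all other $\pi_l$ large, and equal weights on $\{1\}$ and $\{2\}$. If $\mu=0$, then $\mathbf w$ minimizes the non-negative function $2H_1-H_2$. So $2\nabla H_1=\nabla H_2$ there, and the case $k=2$ applies.

By Euler's identity the multiple is $H_k/\sigma$. The locally Lipschitz function $H_k/\sigma$ thus has zero gradient almost everywhere on the connected set $\mathbb R^n\setminus\{\mathbf 0\}$. It equals a constant $\phi(k)$.

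Put $\phi(0)=0$, and for odd $m$ put $\phi(m)=2\phi(m-1)-\phi(m-2)$. By (9) and monotonicity in $S$, the linear interpolant of these values is concave and non-decreasing, and $H_m\le\phi(m)\sigma$. Finally, $\phi(1)>0$ because $\mathcal N\ne\{0\}$. This proves (B). ∎

A box with unequal radii therefore fails (A). Treating all samples alike is not enough either. Let the adversary either move one sample by at most $2$, or move every sample by at most $1$. Then $h_S=\max(2,|S|)\,\sigma$ for $S\ne\emptyset$. The sequence $0,2,2,3$ is not concave, so on some data this adversary produces a classifier that lies off the regularization path.

## 4. Distributional Interpretation

We next allow random disturbances. Let $\sigma=\|\cdot\|$ be a norm, and let $I$ be uniform on $[1:m]$. For $p\in[1,\infty]$ and $\varepsilon>0$, let $\mathcal W_p(\varepsilon)$ consist of the laws of $(\mathbf x_I-\boldsymbol\delta,y_I)$, where the random vector $\boldsymbol\delta$ may depend on $I$ and $\|\boldsymbol\delta\|^*$ has $L^p$ norm at most $\varepsilon$. This is the Wasserstein ball of order $p$ around the empirical distribution, with labels held fixed.

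**Corollary 7.** *Put $\phi_p(t)=\varepsilon m^{1/p}t^{1-1/p}$, with $\phi_1\equiv\varepsilon m$. Then*

$$m\sup_{\mathbb Q\in\mathcal W_p(\varepsilon)}\mathbb E_{\mathbb Q}[1-y(\langle\mathbf w,\mathbf x\rangle+b)]_+=R_{\phi_p}(\theta).$$

*Suppose both labels occur, and either $p<\infty$ or $\varepsilon>\gamma$. Then this objective has the same optimal value $V$ and the same optimal classifiers as $J_c$, where $c=\varepsilon m^{1/p}V^{1-1/p}$.*

**Proof.** Given $\boldsymbol\delta$, let $E$ be the event that the loss is positive, and put $\alpha_i=\Pr(E\mid I=i)$. Then $\Pr(E)=|\alpha|/m$. The expected loss multiplied by $m$ is at most

$$\sum_i\alpha_i(1-u_i(\theta))+m\|\mathbf w\|\,\mathbb E\big[\|\boldsymbol\delta\|^*1_E\big],$$

and by Hölder's inequality this is at most $L(\theta,\alpha)$.

Conversely, given $\alpha\ne0$, take an event $E$ with $\Pr(E\mid I=i)=\alpha_i$. Choose $\mathbf e$ with $\|\mathbf e\|^*=1$ and $\langle\mathbf w,\mathbf e\rangle=\|\mathbf w\|$. The disturbance $\boldsymbol\delta=\varepsilon\Pr(E)^{-1/p}1_E\,y_I\mathbf e$ is admissible, and its expected loss is at least $L(\theta,\alpha)/m$. The case $\alpha=0$ follows by continuity.

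For the last assertion, note that $\gamma<\infty$ when both labels occur. We have $\kappa=\infty$ for $p<\infty$ and $\kappa=\varepsilon$ for $p=\infty$, so Theorem 3 applies. ∎

For $p<\infty$ the coefficient can be computed with an ordinary SVM solver. Start from $t_0=m$ and set $t_{j+1}=v(\phi_p(t_j))$. Since $v$ is non-decreasing and $v(\lambda c)\le\lambda v(c)$ for $\lambda\ge1$, induction gives

$$0\le\log(t_j/V)\le(1-1/p)^j\log(m/V).$$

## 5. Kernelization

Let $\Phi$ be the canonical feature map of a kernel with reproducing kernel Hilbert space $\mathcal H$. Replace $\mathbf x_i$ by $\Phi(\mathbf x_i)$, let the weights and disturbances lie in $\mathcal H$, and take $\sigma=\|\cdot\|_{\mathcal H}$.

**Corollary 8.** *Theorem 3 and Corollaries 4 and 7 hold in this setting.*

**Proof.** Their proofs use compactness and first-order conditions only in the variable $\alpha\in\mathbb R^m$. The dimension of $\mathbf w$ plays no role. ∎

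For a Gaussian kernel, distinct samples are always separable, so the equivalence theorem of Xu et al. (2009) does not apply to them. Corollary 8 applies as soon as $\kappa$ exceeds the margin in the feature space. It concerns disturbances in that space only. These cannot in general be identified with disturbances in the sample space (Forghani and Sadoghi, 2013).

## 6. Consistency of Robust Classification

We now ask how much robustness is needed for learning. Let $\mathcal X$ be an uncountable compact metric space, such as $[0,1]^n$. The samples are drawn i.i.d. from a distribution $\mathbb P$ on $\mathcal X\times\{-1,+1\}$. A continuous kernel is *universal* if $\mathcal H$ is dense in $C(\mathcal X)$. We write $\mathcal R(\theta)$ for the misclassification probability and $\mathcal R^*$ for the Bayes risk.

For each $m$, fix a concave budget $\phi_m$ on $[0,m]$, and let $\varepsilon_m=\phi_m(m)/m$. For a Wasserstein ball of any order, $\varepsilon_m$ is the radius. A *robust SVM* is any measurable rule whose output satisfies $R_{\phi_m}(\theta_m)\le\inf R_{\phi_m}+1$. The slack spares us the question of attainment.

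**Theorem 9.** *Suppose that*

$$\varepsilon_m\to0\qquad\text{and}\qquad\liminf_{m\to\infty}\sqrt m\,\varepsilon_m>0.\tag{10}$$

*Then $\mathcal R(\theta_m)\to\mathcal R^*$ almost surely, for every universal kernel, every $\mathbb P$ and every robust SVM. If (10) fails, there are a universal kernel and a distribution for which no robust SVM has $\mathcal R(\theta_m)\to\mathcal R^*$ in probability.*

Xu et al. (2009), following Steinwart (2005), prove consistency when the coefficient decays slowly enough. The schedule they exhibit decays no faster than $m^{-1/8}$ and deteriorates with the dimension. Sufficiency when $\sqrt m\,\varepsilon_m\to\infty$ can be obtained from standard Rademacher bounds (Bartlett and Mendelson, 2002). Theorem 9 adds the boundary case $\varepsilon_m=a/\sqrt m$, with $a>0$ arbitrarily small, and shows that nothing beyond it is possible for all kernels.

**Proof.** We have $\varepsilon_mt\le\phi_m(t)\le m\varepsilon_m$, and so

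$$\sum_i\big[1+\varepsilon_m\|\mathbf w\|_{\mathcal H}-u_i(\theta)\big]_+\le R_{\phi_m}(\theta)\le J_{m\varepsilon_m}(\theta).\tag{11}$$

The parameter $\tilde\theta_m=\theta_m/(1+\varepsilon_m\|\mathbf w_m\|_{\mathcal H})$ defines the same classifier as $\theta_m$. By (11),

$$\|\tilde{\mathbf w}_m\|_{\mathcal H}\le1/\varepsilon_m,\qquad\sum_i[1-u_i(\tilde\theta_m)]_+\le v(m\varepsilon_m)+1.\tag{12}$$

We write $f_\theta=\langle\mathbf w,\Phi(\cdot)\rangle+b$.

Step 1: Assume (10), and let $\ell(u)=\min(2,[1-u]_+)$. We need the following lemma, proved in Appendix A.

**Lemma 10.** *For every continuous kernel on $\mathcal X$, every $\mathbb P$ and every $A>0$, almost surely*

$$\limsup_{m\to\infty}\ \sup_{\|\mathbf w\|_{\mathcal H}\le A\sqrt m,\ b\in\mathbb R}\Big\{\mathbb E\,\ell(yf_\theta(\mathbf x))-\frac1m\sum_i\ell(u_i(\theta))\Big\}\le0.$$

Put $r(\mathbf x)=\mathbb E[y\mid\mathbf x]$. The function $\operatorname{sgn}r$ has expected hinge loss $1-\mathbb E|r|=2\mathcal R^*$. By universality, it can be approximated in $L^1$ by elements of $\mathcal H$. We apply the strong law of large numbers to a sequence of such approximants. Since $\varepsilon_m\to0$, this gives $\limsup v(m\varepsilon_m)/m\le2\mathcal R^*$ almost surely.

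By (10), $1/\varepsilon_m\le A\sqrt m$ for some $A$. Hence (12) and Lemma 10 give $\limsup\mathbb E\,\ell(yf_{\tilde\theta_m}(\mathbf x))\le2\mathcal R^*$ almost surely.

We conclude with the comparison inequality of Zhang (2004). If $\bar f$ denotes $f_\theta$ clipped to $[-1,1]$, then

$$\mathbb E\,\ell(yf_\theta(\mathbf x))-2\mathcal R^*=\mathbb E\big[|r|-r\bar f\,\big]\ge\mathbb E\big[|r|\,1_{\{r\bar f\le0\}}\big]\ge\mathcal R(\theta)-\mathcal R^*.$$

Step 2: Suppose $\varepsilon_m\ge\varepsilon>0$ for infinitely many $m$. Take any universal kernel, for example $\sum_j4^{-j}g_j(\mathbf x)g_j(\mathbf x')$ with $(g_j)$ dense in the unit ball of $C(\mathcal X)$. By compactness there are $\mathbf x\ne\mathbf x'$ with $\|\Phi(\mathbf x)-\Phi(\mathbf x')\|_{\mathcal H}\le\varepsilon$. Give mass $\frac23$ to $(\mathbf x,+1)$ and $\frac13$ to $(\mathbf x',-1)$, so that $\mathcal R^*=0$.

If $\theta$ classifies both points correctly, both margins are at most $\varepsilon\|\mathbf w\|_{\mathcal H}$. Then (11) gives $R_{\phi_m}(\theta)\ge m$ along the subsequence. On the other hand, $R_{\phi_m}(\mathbf 0,1)/m\to\frac23$ almost surely. So $\mathcal R(\theta_m)\ge\frac13$ for all large $m$ in the subsequence.

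Step 3: Suppose $\liminf\sqrt m\,\varepsilon_m=0$. We construct a kernel for which the robust SVM behaves, along a subsequence, like a histogram rule with about one sample per cell.

Every uncountable compact metric space contains a homeomorphic copy $C$ of $\{0,1\}^{\mathbb N}$. A *cell of level $d$* is a subset of $C$ obtained by fixing the first $d$ coordinates. Let $\mathbf x$ have the fair coin-tossing distribution on $C$, and let $y=+1$ with probability $\frac34$, independently of $\mathbf x$.

Choose $(g_j)$ dense in the unit ball of $C(\mathcal X)$, with each $g_j$ constant on the cells of some level. To do so, approximate a given function on $C$, extend the error by Tietze's theorem, and clip to $[-1,1]$.

Put $a_1=1$ and $m_0=1$. Given $a_j$, choose $m_j>m_{j-1}$ such that

- $\sqrt{m_j}\,\varepsilon_{m_j}\le a_j/j$, and
- $g_1,\dots,g_j$ are constant on the cells of level $d_j=\lceil\log_2m_j\rceil$.

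Then put $a_{j+1}=\min\{a_j/2,\ \varepsilon_{m_j}/(4j)\}$. For the cells $D$ of level $d_j$, take continuous functions $e_{j,D}:\mathcal X\to[0,1]$ with disjoint supports and $e_{j,D}=1$ on $D$.

Let $\Psi:\mathcal X\to\ell^2$ have as its $j$th block the coordinates $a_jg_j$ and $(a_je_{j,D})_D$. This block has squared norm at most $2a_j^2$, so the kernel $\langle\Psi(\mathbf x),\Psi(\mathbf x')\rangle$ is continuous. It is universal, because $\mathcal H$ contains every $g_j$.

Fix $m=m_j$, consider the cells of level $d_j$, and write $f=f_{\tilde\theta_m}$. The first $j$ blocks are constant on each cell. For two points in one cell we therefore have

$$\|\Phi(\mathbf x)-\Phi(\mathbf x')\|_{\mathcal H}=\|\Psi(\mathbf x)-\Psi(\mathbf x')\|\le2\Big(\sum_{l>j}2a_l^2\Big)^{1/2}\le4a_{j+1}\le\varepsilon_m/j.$$

By (12), $f$ varies by at most $1/j$ on each cell.

Let $n_D^\pm$ count the samples in $D$ with label $\pm1$, and put $M=\sum_D\min(n_D^+,n_D^-)$. The function $\sum_D\pm e_{j,D}$, with signs chosen by majority vote, has hinge loss $2M$ and norm at most $\sqrt{2m}/a_j$. Hence $v(m\varepsilon_m)\le2M+\sqrt2\,m/j$. With $t_D=\max_Df$, inequality (12) now gives

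$$\sum_D\big(n_D^+[1-t_D]_++n_D^-[1+t_D]_+\big)\le2M+3m/j+1.\tag{13}$$

Each summand is at least $2\min(n_D^+,n_D^-)$. Call $D$ *misleading* if $n_D^+=0$ and $n_D^-=1$. A misleading cell with $t_D\ge0$ exceeds that lower bound by at least $1$. By (13), $f$ is negative throughout all but at most $3m/j+1$ of the misleading cells.

The expected number of misleading cells is $\frac m4(1-2^{-d_j})^{m-1}\ge\frac m{4e}$. Each cell has probability at least $\frac1{2m}$, and predicting $-1$ on it adds half of its probability to the excess risk. Therefore

$$\mathbb E\,\mathcal R(\theta_{m_j})-\mathcal R^*\ge\frac1{4m_j}\Big(\frac{m_j}{4e}-\frac{3m_j}j-1\Big)\longrightarrow\frac1{16e}.$$

The excess risk is bounded, so it cannot tend to zero in probability. ∎

## 7. Concluding Remarks

Among symmetric uncertainty sets, robustness reproduces the regularized SVM exactly when the budget of the adversary is concave in the number of samples attacked, up to the parity exception of Theorem 5. Within this class, and on non-separable data, changing the shape of the budget only reparametrizes the regularization path. To obtain new classifiers from the hinge loss and a given norm, one must leave the class.

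Our results are specific to the hinge loss, and the converse does not cover asymmetric sets or dimension two. The threshold of Theorem 9 is exact for the class of all universal kernels, while a particular kernel may tolerate a smaller budget.

## Appendix A.

Here we prove Lemma 10. A direct Rademacher bound is of order $A$ and does not tend to zero. We therefore apply it only to a tail of the feature map, and cover the remaining finite-dimensional part by a net.

**Proof.** Let $K=\max_{\mathcal X}\|\Phi\|_{\mathcal H}$, and let $\Delta(\mathbf w,b)$ be the difference in braces in the lemma. The function $\ell$ is constant on each side of $[-1,1]$, so we may assume $|b|\le KA\sqrt m+1$.

Fix $\eta>0$. Since $\mathcal H$ is separable, dominated convergence gives an orthogonal projection $\Pi$ of finite rank such that $\Phi^\perp=\Phi-\Pi\Phi$ satisfies $\mathbb E\|\Phi^\perp(\mathbf x)\|_{\mathcal H}^2\le\eta^2/A^2$.

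The pairs $(\Pi\mathbf w,b)$ lie in a set of fixed dimension and diameter $O(\sqrt m)$. Hence there is a deterministic set $G_m$, of size polynomial in $m$, such that each pair satisfies $K\|\Pi\mathbf w-\mathbf w_0\|_{\mathcal H}+|b-b_0|\le\eta$ for some $(\mathbf w_0,b_0)\in G_m$. Define

$$Z(\mathbf w_0,b_0)=\sup\big\{\Delta(\mathbf w_0+\mathbf w',b_0):\ \Pi\mathbf w'=\mathbf 0,\ \|\mathbf w'\|_{\mathcal H}\le A\sqrt m\big\}.$$

As $\ell$ is $1$-Lipschitz, $\sup\Delta\le2\eta+\max_{G_m}Z$.

Let $\xi_i$ be independent random signs. The contraction inequality (Ledoux and Talagrand, 1991) states that $\mathbb E\sup_{t\in T}\sum_i\xi_i\psi_i(t_i)\le\mathbb E\sup_{t\in T}\sum_i\xi_it_i$ for bounded $T\subseteq\mathbb R^m$ and $1$-Lipschitz $\psi_i$. We symmetrize, and apply it conditionally on the sample with $\psi_i(t)=\ell(u_i(\mathbf w_0,b_0)+y_it)$. This gives

$$\mathbb EZ\le\frac2m\,A\sqrt m\ \mathbb E\Big\|\sum_i\xi_i\Phi^\perp(\mathbf x_i)\Big\|_{\mathcal H}\le2A\big(\mathbb E\|\Phi^\perp(\mathbf x)\|_{\mathcal H}^2\big)^{1/2}\le2\eta.$$

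Changing one sample changes $Z$ by at most $2/m$. The bounded differences inequality (McDiarmid, 1989) yields $\Pr(Z>3\eta)\le e^{-m\eta^2/2}$. Thus $\Pr(\sup\Delta>5\eta)\le|G_m|\,e^{-m\eta^2/2}$, which is summable in $m$. The Borel–Cantelli lemma, applied along a sequence $\eta\downarrow0$, completes the proof. ∎
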